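# Learning Interdependencies in Multi-Channel Advertising Campaigns: A Dichotomy for Monotone Response Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Impressions bought on one advertising channel raise the traffic of other channels on later days. An advertiser who allocates a daily budget among $N$ sub-campaigns usually knows neither the graph of these interdependencies, nor their weights and delays, nor the response curves. We determine when such a campaign can be optimized online. We consider acyclic graphs, finitely many bids and budgets, bounded counts with a known noise law, and any family of continuous nondecreasing curves that is closed under changes of units.

The number of days needed is polynomial in $N$ if and only if the family has *bounded increasing returns*: a batch of upstream impressions never yields more than a constant times the yield of the preceding batch. In that case an optimistic algorithm has regret $\tilde O(T^{2/3})$ against the best adaptive policy, with polynomial dependence on the size of the campaign and no sparsity assumption. For binary counts, two choices per sub-campaign and one-day delays, the learning time lies between $N^{k-o(1)}$ and $N^{k+10+o(1)}$, where $k$ is an explicit growth order of the family. For every other family it is $2^{\Theta(N)}$. We also give the criterion when influences may be negative. The results concern data, not running time.

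## CCS CONCEPTS

• **Information systems → Online advertising**; • **Theory of computation →** *Online learning theory.*

## KEYWORDS

Internet Advertising, Bid/Budget Optimization, Unknown Interdependence Graph, Regret

## 1 INTRODUCTION

Part of an advertising budget pays off only indirectly. A display ad makes a user aware of a product, and the conversion is recorded days later by a search ad. Nuara et al. [16] model this with a directed acyclic graph of sub-campaigns. The impressions of each sub-campaign depend on its bid, its daily budget, and an *influence index* that adds up the recent impressions of its parents. They show that ignoring the graph can cause an arbitrarily large loss.

Their IDIL algorithm estimates the graph by Granger tests and the response curves by Gaussian Processes. It needs a sufficiently exploratory dataset, and its error bound does not account for mistakes in the estimated graph. The authors give all parents the same weight, because they expect a richer model to need too much data, and they leave the online problem open. The question behind these choices is how many days it takes to learn to exploit the interdependencies. We show that the answer is governed by one property of the shape of the response curves.

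*Related work.* Online bid/budget optimization without interdependence is studied in [17]. For networks of unknown functions, Sussex et al. [22] assume a known graph, and their bound for the squared exponential kernel is exponential in the in-degree and the depth. Mukherjee et al. [15] treat unknown graphs and evaluate their method empirically. Feng et al. [9] prove regret bounds for unknown graphs with known curves whose slope is bounded away from zero. Wang et al. [23] treat unknown sparse interference networks.

The general bounds in [18, 24] depend on the eluder dimension [21]. This is exponential for rectified linear curves [7], and hence for their mirror image, a linear response with a budget cap. Bandits with an unknown link function are studied in [6, 11, 14] under i.i.d. contexts. Here the inputs of a curve are produced by the rest of the network and by the learner's own choices.

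The closest results concern a single ridge function whose input the learner chooses directly. Lattimore [12] obtains polynomial regret for unknown convex losses on a convex body. Rajaraman et al. [19] relate the initial cost of learning on the unit ball to the flatness of the link. They obtain a cost of about $d^k$ for the $k$-th power in dimension $d$. Our lower bound follows the hidden-direction idea of [7, 19].

We also borrow four tools: multiscale residual tests [8], the determinant argument for linear bandits [5], the greedy partition of [21], and the differencing of observations with nearly equal means, used in econometrics to eliminate an unknown link [2].

*Original contributions.* We allow a separate unknown weight for every pair of sub-campaigns and every delay. For a family of nondecreasing curves closed under changes of units, consider the condition that, for some $\rho<\infty$,

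$$g(u+2h)-g(u+h)\le\rho\,\big(g(u+h)-g(u)\big)\quad\text{for all } g,u,h. \tag{1}$$

In the model of Section 2, we prove that the learning time is polynomial in $N$ if (1) holds and exponential otherwise (Theorem 5.6). We determine the degree of the polynomial up to an additive constant that is the same for all families. Concave curves satisfy (1), and so do the S-shaped Hill curves of media mix modeling [10, 13]. Curves with an activation threshold violate it, as do logistic curves of unrestricted steepness.

The upper bound (Theorem 5.2) requires no exploratory data, no bound on the in-degree, and no minimum weight or slope. The lower bound (Theorem 5.1) holds even when the graph is the only unknown. To our knowledge, no such characterization was previously available for networks of unknown curves.

Section 6 treats two further settings. With negative influences, the criterion becomes (1) together with its mirror image. In the stationary problem of [16], with Lipschitz curves satisfying (1), we find a near-optimal allocation without knowing the noise law.

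## 2 INTERNET ADVERTISING CAMPAIGN

A campaign has sub-campaigns $C_1,\dots,C_N$, each with a menu of at most $B$ bid/daily budget pairs. On day $t$ the advertiser chooses an *allocation* $(a_{1,t},\dots,a_{N,t})$ whose budgets sum to at most $Y$. She then observes the normalized impressions $\tilde n_{j,t}\in\{0,1/M,\dots,1\}$, where $M$ bounds the daily counts.

Influence lasts at most $K$ days. Let $d=NK$. The *state* is

$$z_t=(\tilde n_{i,t-h})_{i\le N,\;1\le h\le K}\in\mathcal Z:=\{0,1/M,\dots,1\}^d,$$

with $z_1$ given. The influence index of $C_j$ is $\langle\theta_j,z_t\rangle$, where $\theta_j\ge0$ and $\|\theta_j\|_1\le1$.

**Definition 1.** *The* interdependence graph *has an edge $i\to j$ if $\theta_j$ gives positive weight to some lag of $C_i$. We assume it is acyclic and that its paths have at most $\Gamma\le N-1$ edges.*

Each pair $a$ in the menu of $C_j$ has a *response curve* $g_{j,a}:[0,1]\to[0,1]$. We write

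$$f_{j,a}(z)=g_{j,a}(\langle\theta_j,z\rangle),\qquad \mu_{j,t}=f_{j,a_{j,t}}(z_t),\qquad \tilde n_{j,t}=q_j(\mu_{j,t},\xi_t).$$

The $\xi_t$ are i.i.d., each $q_j(\cdot,\xi)$ is nondecreasing, and $\mathbb E\,q_j(\mu,\xi)=\mu$. Binomial counts are an example, and the noise may be correlated across sub-campaigns. The index uses realized impressions, as in the simulator of [16]. Section 6.2 treats their formulation with expected impressions.

The daily revenue is $r_t=\sum_jv_j\tilde n_{j,t}$, with $v\ge0$ and $\sum_jv_j\le1$.

The advertiser knows the menus, $Y,M,K,\Gamma,v,q$, and the law of $\xi_t$. She does not know the *model*, which consists of the weights $\theta_j$ and the curves $g_{j,a}$. In particular, she does not know a topological order of the graph.

## 3 OPTIMIZATION PROBLEM

The *regret* $R_T$ of an algorithm is the largest expected revenue over $T$ days of an adaptive policy that knows the model, minus the expected revenue of the algorithm.

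The advertiser knows a family containing the curves. Such knowledge should not depend on the units or the baseline of the traffic.

**Definition 2.** *A* shape family *is a nonempty set $\mathcal S$ of continuous nondecreasing maps $[0,1]\to[0,1]$ that is closed under changes of units. That is, if $g\in\mathcal S$ and $b,p,p'\ge0$ with $p+p'\le1$, then $u\mapsto c+b\,g(p+p'u)$ belongs to $\mathcal S$ whenever its range is in $[0,1]$.*

**Definition 3.** *For $\lambda\ge1$, the* growth modulus *$\Phi(\lambda)$ of $\mathcal S$ is the least constant, at least $1$, such that*

$$g(u+\lambda h)-g(u)\le\Phi(\lambda)\big(g(u+h)-g(u)\big) \tag{2}$$

*for all $g\in\mathcal S$ and $u,h\ge0$ with $u+\lambda h\le1$. It is $\infty$ if no constant works.*

Condition (1) says that $\Phi(2)<\infty$. The modulus is nondecreasing, and applying (2) twice gives $\Phi(\lambda\lambda')\le\Phi(\lambda)\Phi(\lambda')$. So if $\Phi(2)<\infty$, Fekete's lemma applied to $\log\Phi(2^i)$ gives

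$$\Phi(\lambda)=\lambda^{k+o(1)}\quad\text{as }\lambda\to\infty \tag{3}$$

for some $k\le\log_2\Phi(2)$. We call $k$ the *order* of the family.

In the following examples, a formula stands for all its restrictions to bounded intervals, under all changes of units.

| Curves | Modulus | Order |
|---|---|---|
| All concave nondecreasing curves | $\Phi(\lambda)=\lambda$ | $1$ |
| Hill curve $x^k/(1+x^k)$, $x\ge0$, for fixed $k\ge1$ | $\Phi(\lambda)=\lambda^k$ | $k$ |
| All $\psi(x^k)$, $x\ge0$, with $\psi$ concave nondecreasing | $\Phi(\lambda)=\lambda^k$ | $k$ |
| Threshold $\max\{0,x\}$, $x\in\mathbb R$ | $\Phi(2)=\infty$ | none |
| Logistic $1/(1+e^{-x})$, $x\in\mathbb R$ | $\Phi(2)=\infty$ | none |

The first three rows follow from concavity and

$$(x+\lambda h)^k-x^k=\lambda\int_0^hk(x+\lambda y)^{k-1}dy\le\lambda^k\big((x+h)^k-x^k\big).$$

Equality is approached at $x=0$ as $h\to0$. For the last two rows, compare the intervals $[-2h,-h]$ and $[-2h,0]$ as $h\to\infty$.

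To isolate the dependence on $N$, we fix the other sizes.

**Definition 4.** *The* learning time *$T_{\mathcal S}(N)$ is the least $T_0$ with the following property. For every $T\ge T_0$ and every choice of the known data with $N$ sub-campaigns, $K=M=1$ and $B=2$, some algorithm has $R_T\le T/8$ on all models with curves in $\mathcal S$.*

## 4 THE ORT ALGORITHM

Algorithm 1, called ORT (Optimism with Residual Tests), works in epochs of $\tau=\lceil\sqrt T\rceil$ days. The last epoch may be shorter. Its *candidates* are all models that satisfy Definition 1 and have $L$-Lipschitz curves in $\mathcal S$. The value $L=\infty$, which imposes no restriction, is allowed.

**Algorithm 1** ORT

**Input:** horizon $T$, family $\mathcal S$, bound $L\in[1,\infty]$

1. **for** each epoch **do**
2. &emsp;find the candidates that pass all the tests (4)
3. &emsp;choose one whose optimal expected revenue over the epoch, from the current state, is within $1/T$ of the supremum over them (choose any candidate if none passes)
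4. &emsp;follow its optimal policy until the epoch ends

### 4.1 Testing Phase (Line 2)

Let $\mathcal P$ be the collection of subsets of $\mathcal Z$ cut out by an intersection of at most two halfspaces. Sauer's lemma gives $|\mathcal P|\le(|\mathcal Z|+1)^{2(d+1)}$. Set

$$\beta=\ln(2NBT^2|\mathcal P|)=O\big(d^2\log(2M)+\log(NBT)\big).$$

For each $j$, $a$ and $P\in\mathcal P$, let $I$ be the set of past days $s$ with $a_{j,s}=a$ and $z_s\in P$. A candidate with mean functions $\hat f_{j,a}$ passes the corresponding test if

$$\Big|\sum_{s\in I}\big(\tilde n_{j,s}-\hat f_{j,a}(z_s)\big)\Big|\le\sqrt{|I|\beta/2}. \tag{4}$$

### 4.2 Optimization Phase (Lines 3–4)

Each candidate defines a finite Markov decision process, so it has an optimal policy for the epoch. Choosing the most favorable candidate is the usual principle of optimism [3]. The algorithm never commits to a graph. We make no claim that either phase can be carried out in polynomial time.

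## 5 THEORETICAL PROPERTIES OF THE ORT ALGORITHM

We first show what ignorance of the graph costs any algorithm.

**Theorem 5.1.** *Let $\mathcal S$ be a shape family, and let $\lambda\ge2$, $\ell\ge1$ and $T\ge1$ be integers with*

$$N>6\lambda^2\ell,\qquad 16T<\Phi(\lambda)^2,\qquad 4T\le2^\ell.$$

*There is a set of campaigns with $K=M=\Gamma=1$ and $B=2$, differing only in their graphs, such that every algorithm has $R_T\ge3(T-1)/16$ on one of them.*

*Proof.* Put $F=4\sqrt T$. Since $F<\Phi(\lambda)$, inequality (2) fails for some curve when $\Phi(\lambda)$ is replaced by $F$. A change of units gives $g\in\mathcal S$ with

$$g(0)=\tfrac14,\qquad g(1)=\tfrac34,\qquad g(1/\lambda)\le\tfrac14+\tfrac1{2F}\le\tfrac38.$$

Let $Y=\lambda\ell$, and take $Y$ groups of $6\lambda$ *sources*. A source yields one impression if it is given budget 1, and none if it is given budget 0. One further sub-campaign, the *sink*, needs no budget, has curve $g$, and earns all the revenue. Its parents form a set $U$ with one source from each group, each of weight $1/Y$. Any remaining sub-campaigns are idle, and $z_1=0$. Funding $U$ earns $3/4$ per day from day 2 on.

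Call an allocation a *hit* if it funds at least $\ell$ members of $U$. Fix an allocation and draw $U$ uniformly. The number of funded members is a sum of independent Bernoulli variables with total mean at most $\ell/6$. So a hit has probability at most $(\ell/6)^\ell/\ell!\le2^{-\ell}$.

Let $E_U$ be the event that the algorithm plays a hit within $T$ days. We compare three laws of the interaction, according to the curve of the sink: $\mathbb P_U$ uses $g$, $\mathbb P'_U$ uses $\min\{g,g(1/\lambda)\}$, and $\mathbb P_0$ uses the constant $1/4$.

The law $\mathbb P_0$ does not depend on $U$. Averaging over $U$ shows that some $U$ has $\mathbb P_0(E_U)\le T2^{-\ell}\le1/4$. The Bernoulli divergence satisfies $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$, so the chain rule gives

$$\mathrm{KL}(\mathbb P'_U\|\mathbb P_0)\le\frac{4T}{3F^2}=\frac1{12}.$$

Pinsker's inequality yields $\mathbb P'_U(E_U)\le1/2$. The laws $\mathbb P_U$ and $\mathbb P'_U$ agree until the first hit is played, so also $\mathbb P_U(E_U)\le1/2$.

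Without a hit, the mean of the sink is at most $3/8$. The expected daily revenue is therefore at most $\frac12\cdot\frac34+\frac12\cdot\frac38=\frac9{16}$. This loses $3/16$ on each day after the first. □

For a family with $\Phi(2)<\infty$, taking $\lambda$ close to $\sqrt N$ shows that about $\Phi(\sqrt N)^2$ days are necessary. The same quantity controls ORT. Define

$$D=\lceil4d\log_2(2dM)\rceil,\qquad\Lambda=8\lceil\sqrt D\,\rceil,\qquad H=\min\Big\{M(K\Gamma+1),\ \sum_{l=0}^{\Gamma}L^l\Big\}. \tag{5}$$

**Theorem 5.2.** *Let $\Phi(2)<\infty$, and let the true model be a candidate. Then ORT satisfies*

$$R_T=\tilde O\Big(HN\Big[\big(B\,d^4\,\Phi(2)\,\Phi(\Lambda)^2\big)^{1/3}\,T^{2/3}+B\,d^2\,\Phi(2)\sqrt T\Big]\Big),$$

*where $\tilde O$ hides an absolute constant and a fixed power of $\log(2dBMT)$.*

The proof does not show that the chosen candidates become accurate. It shows that they rarely *overestimate* the impressions of the day on which they are used. This suffices because influence is monotone. We need three lemmas.

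Say that a vector is *covered* by $y_1,\dots,y_s$ if it equals $\sum_i\alpha_iy_i$ for some $\alpha$ with $\|\alpha\|_2\le1$.

**Lemma 5.3.** *Let $y_1,\dots,y_n\in\mathbb Z^d$ have entries of absolute value at most $M$. If no vector is covered by its predecessors, then $n\le D$.*

*Proof.* Call $y_t$ *new* if it lies outside the span of its predecessors. There are $r\le d$ new vectors, and they form a basis of the span $E$ of the sequence. Let $G$ be the sum of $yy^\top$ over the new vectors, viewed as an operator on $E$. Its determinant is their Gram determinant, which is a positive integer.

Add the remaining terms $y_ty_t^\top$ to $G$ in order. Each addition multiplies the determinant by $1+y_t^\top G^{-1}y_t$. The quantity $y_t^\top G^{-1}y_t$ is the least $\|\alpha\|_2^2$ over the representations of $y_t$ by the vectors already included.

The new vectors that come after $y_t$ are linearly independent modulo the span of $y_1,\dots,y_{t-1}$, and this span contains $y_t$. They therefore have coefficient zero in every such representation. By hypothesis, each addition at least doubles the determinant.

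The final trace is at most $ndM^2$, so $2^{n-r}\le(ndM^2)^r$. For $x=n/d$ this gives

$$x\le\log_2(2d^2M^2)+\log_2x\le\log_2(4d^2M^2)+x/2.$$

Hence $x\le4\log_2(2dM)$. □

The next lemma is the main step. It is deterministic, and both the curve and the weights may change at every step.

**Lemma 5.4.** *Let $\Phi(2)<\infty$, $\varepsilon\in(0,1]$, $\eta=\varepsilon/(4\Phi(\Lambda))$ and $m\ge0$. For $t=1,\dots,n$, let $z_t\in\mathcal Z$, let $\mu_t\in[0,1]$, and let $f_t=g_t\circ A_t$, where $g_t\in\mathcal S$ and $A_t:\mathcal Z\to[0,1]$ is affine. Suppose that for every $t$:*

*(a) $f_t(z_t)>\mu_t+\varepsilon$;*

*(b) for every real $c$, at most $m$ indices $s<t$ satisfy $\mu_s\le c$ and $f_t(z_s)\ge c+\eta$, and at most $m$ satisfy $\mu_s\ge c$ and $f_t(z_s)\le c-\eta$.*

*Then $n\le10\,\Phi(2)\,D\Lambda(\Lambda m+1)/\varepsilon$.*

*Proof.* Put $w=\varepsilon/(4\Phi(2))$, so that $\eta\le w\le\varepsilon/4$. Cover $[0,1]$ by at most $5\Phi(2)/\varepsilon$ intervals of length $w$. The hypotheses pass to subsequences. It is thus enough to prove $n\le2D\Lambda(\Lambda m+1)$ when all the $\mu_t$ lie in one interval $[c,c+w]$.

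*Step 1: a grid for each $t$.* Fix $t$, and write $g=g_t$ and $u_s=A_t(z_s)$. Let $x_0$ be the least $u\in[0,1]$ with $g(u)\ge c-\eta$. By (a), it exists and $x_0\le u_t$. Define

$$h=(u_t-x_0)/\Lambda,\qquad x_i=x_0+ih,\qquad\gamma_i=g(x_i)\quad(0\le i\le\Lambda).$$

We have $\gamma_0\ge c-\eta$ and $\gamma_\Lambda>c+\varepsilon$. Inequality (2) with $\lambda=2$ gives

$$\gamma_{\Lambda/2}\ge\Big(1-\frac1{\Phi(2)}\Big)\gamma_0+\frac{\gamma_\Lambda}{\Phi(2)}\ge c-\eta+4w\ge c+w+\eta.$$

Let $r$ be the least index with $\gamma_r\ge c+w+\eta$, so that $r\le\Lambda/2$. For $i<r$ we have $\gamma_\Lambda-\gamma_i>\varepsilon/2$. Inequality (2) with $\lambda=\Lambda-i$ then gives

$$\gamma_{i+1}-\gamma_i\ge\frac{\varepsilon}{2\Phi(\Lambda)}\ge\eta\qquad(i<r). \tag{6}$$

*Step 2: exceptional indices.* Call $s<t$ *exceptional for $t$* if one of the following holds:

- $u_s<x_0$;
- $u_s\ge x_r$;
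- $\mu_s\le\gamma_i$ and $u_s\ge x_{i+1}$, for some $1\le i<r$;
- $\mu_s\ge\gamma_i$ and $u_s\le x_{i-1}$, for some $1\le i<r$.

By (b) at the levels $c$ and $c+w$, each of the first two cases holds for at most $m$ indices. By (6) and (b) at the level $\gamma_i$, the same is true of each of the last two cases, for each $i$. So at most $\Lambda m$ indices are exceptional for $t$.

Suppose that $s<t$ is not exceptional. Then $x_0\le u_s<x_r$, so $h>0$ and

$$u_t-u_s\ge\Lambda h/2. \tag{7}$$

Say that $t$ *separates* $s$ and $s'$, where $\mu_s\le\mu_{s'}$, if $\mu_s<\gamma_i\le\mu_{s'}$ for some $1\le i<r$. If $s$ is not exceptional and exactly $i$ of the thresholds $\gamma_1,\dots,\gamma_{r-1}$ are at most $\mu_s$, then $x_i-h\le u_s\le x_i+2h$. Hence two non-exceptional indices that $t$ does not separate satisfy

$$|u_s-u_{s'}|\le3h. \tag{8}$$

*Step 3: pairing.* Color the indices in increasing order, giving each a color that none of its exceptional indices has. At most $\Lambda m+1$ colors are needed.

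Fix a color class and sort it by the values $\mu_s$. Pair the first element with the second, the third with the fourth, and so on. At most one element is left over. For a pair $p=\{s,t\}$ with $s<t$, call $t$ its *owner* and put

$$y_p=M(z_t-z_s)\in\mathbb Z^d.$$

Order the pairs by their owners. Both members of any pair before $p$ are smaller than $t$ and are not exceptional for $t$.

Because the pairs are consecutive in sorted order, each threshold $\gamma_i$ separates at most one pair. So $t$ separates fewer than $\Lambda/2$ pairs. We can therefore color the pairs in order, with $\Lambda/2$ colors, so that no owner separates an earlier pair of its own pair's color.

*Step 4: counting.* Suppose that $D+1$ pairs have the same color. Let $p$ be any one of them, with owner $t$, and let $\theta$ be the linear part of $A_t$. By (7) and (8),

$$\langle\theta,y_p\rangle\ge M\Lambda h/2\ge4Mh\sqrt D,\qquad|\langle\theta,y_{p'}\rangle|\le3Mh$$

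for each of the at most $D$ earlier pairs $p'$ among them. By Cauchy–Schwarz, any vector covered by these $y_{p'}$ has inner product at most $3Mh\sqrt D$ with $\theta$. So $y_p$ is not covered by its predecessors. This holds for all $D+1$ pairs, which contradicts Lemma 5.3.

Each color class of indices therefore has at most $2\cdot D\cdot\Lambda/2+1\le2D\Lambda$ elements, as required. □

The last lemma converts errors in impressions into revenue. Fix a candidate and an epoch. Let $V_t(z)$ be the optimal expected revenue of the candidate from day $t$ to the end of the epoch, starting in state $z$. For $\mu\in[0,1]^N$, define

$$Q_t(z,\mu)=\mathbb E\big[\langle v,q(\mu,\xi)\rangle+V_{t+1}(z^+)\big],$$

where $z^+$ is the state that follows $z$ when the day's impressions are $q(\mu,\xi)$.

**Lemma 5.5.** *For all $z,z',\mu,\mu'$:*

*(i) $|V_t(z)-V_t(z')|\le K\Gamma$;*

*(ii) $|Q_t(z,\mu')-Q_t(z,\mu)|\le H\|\mu'-\mu\|_1$;*

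*(iii) $Q_t(z,\mu')-Q_t(z,\mu)\le H\sum_j(\mu'_j-\mu_j)_+$.*

*Proof.* Run two copies of the campaign with the same noise. One follows the optimal policy and the other repeats its allocations. The second uses only past noise, so it earns at most its own optimal value. Exchanging the roles, it suffices to bound the expected difference between the two revenues.

(i) Let the depth of a node be the length of the longest path ending at it. By induction, nodes of depth $l$ have equal impressions in the two copies from day $t+lK$ on. So the revenues differ on at most $K\Gamma$ days, each time by at most 1.

(ii) Monotonicity of $q_j$ gives

$$\mathbb E|q_j(\mu'_j,\xi)-q_j(\mu_j,\xi)|=|\mu'_j-\mu_j|. \tag{9}$$

The impressions of day $t$ thus differ with probability at most $M\|\mu'-\mu\|_1$. Together with (i), this gives the constant $M(K\Gamma+1)$.

If $L<\infty$, let $\Delta_j$ be the expected sum, over days $t,t+1,\dots$ of the epoch, of the absolute differences in the impressions of $C_j$. By (9) and $\|\theta_j\|_1\le1$,

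$$\Delta_j\le|\mu'_j-\mu_j|+L\max_{i\to j}\Delta_i,$$

where an empty maximum is zero. Induction on the depth gives the constant $\sum_{l\le\Gamma}L^l$.

(iii) The weights are nonnegative, and the curves and the $q_j$ are nondecreasing. By backward induction, $V_t$ and $Q_t$ are nondecreasing in every coordinate. Replace $\mu'$ by the coordinatewise maximum of $\mu$ and $\mu'$, and apply (ii). □

*Proof of Theorem 5.2.* Fix $j,a,P$ and $n\le T$. The true residuals on the first $n$ days with $a_{j,s}=a$ and $z_s\in P$ are martingale differences, each confined to an interval of length 1. By the Hoeffding–Azuma inequality, their sum exceeds $\sqrt{n\beta/2}$ in absolute value with probability at most $2e^{-\beta}$. So the event $\mathcal E$ that the true model always passes (4) has probability at least $1-1/T$.

Let $\hat\mu_{j,t}$ be the mean that the chosen candidate predicts for $C_j$ on day $t$. Write $V_t$ and $Q_t$ for the functions of that candidate. Then

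$$V_t(z_t)=Q_t(z_t,\hat\mu_t),\qquad\mathbb E[r_t+V_{t+1}(z_{t+1})\mid\text{past}]=Q_t(z_t,\mu_t).$$

Consider an epoch starting on day $t_0$. On $\mathcal E$, Line 3 and Lemma 5.5(i) for the true model show that no policy, from any starting state, earns more than $V_{t_0}(z_{t_0})+K\Gamma+1/T$ in expectation during the epoch. There are at most $\tau$ epochs. Telescoping within each epoch and applying Lemma 5.5(iii), we obtain

$$R_T\le K\Gamma\tau+2+H\,\mathbb E\sum_{j=1}^N\sum_{t=1}^T(\hat\mu_{j,t}-\mu_{j,t})_+. \tag{10}$$

Assume $\mathcal E$, and fix $j$, $a$ and $\varepsilon$. We apply Lemma 5.4 to the days with $a_{j,t}=a$ and $\hat\mu_{j,t}>\mu_{j,t}+\varepsilon$. Here $f_t$ is the function $\hat f_{j,a}$ in use on day $t$.

To check (b), consider

$$P=\{z\in\mathcal Z:\ f_{j,a}(z)\le c,\ f_t(z)\ge c+\eta\}.$$

Both curves are monotone, so $P\in\mathcal P$. Both functions passed the test for $P$ at the start of the epoch. Subtracting the two tests gives $|I|\eta\le\sqrt{2|I|\beta}$, that is, $|I|\le2\beta/\eta^2$. The current epoch adds at most $\tau$ days, and the other half of (b) is symmetric. So (b) holds with

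$$m=32\beta\,\Phi(\Lambda)^2/\varepsilon^2+\tau.$$

Since $\Lambda^2=O(D)$, the number of days on which $C_j$ is overestimated by more than $\varepsilon$ is

$$O\Big(B\,\Phi(2)D^2\Big(\frac{\beta\,\Phi(\Lambda)^2}{\varepsilon^3}+\frac\tau\varepsilon\Big)\Big).$$

Integrating over $\varepsilon\in[\varepsilon_0,1]$ gives

$$\sum_t(\hat\mu_{j,t}-\mu_{j,t})_+\le T\varepsilon_0+O\Big(B\,\Phi(2)D^2\Big(\frac{\beta\,\Phi(\Lambda)^2}{\varepsilon_0^2}+\tau\ln\frac1{\varepsilon_0}\Big)\Big).$$

Take $\varepsilon_0^3=B\Phi(2)D^2\beta\,\Phi(\Lambda)^2/T$. If this exceeds 1, the theorem follows from $R_T\le T$. Otherwise substitute in (10). The complement of $\mathcal E$ contributes at most $HN$, and $D^2\beta=\tilde O(d^4)$. □

We can now prove the dichotomy.

**Theorem 5.6.** *Let $\mathcal S$ be any shape family.*

*(a) If (1) holds and $\mathcal S$ has order $k$, then*

$$N^{k-o(1)}\le T_{\mathcal S}(N)\le N^{k+10+o(1)}.$$

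*(b) If (1) fails, then $T_{\mathcal S}(N)=2^{\Theta(N)}$.*

*Proof.* The regret in Theorem 5.1 exceeds $T/8$ whenever $T\ge4$.

(a) In Theorem 5.1 take $\ell=\lceil(\log_2N)^2\rceil$ and $\lambda=\lfloor\sqrt{(N-1)/(6\ell)}\rfloor$. By (3), $\Phi(\lambda)^2=N^{k+o(1)}$, while $2^\ell$ is superpolynomial. This proves the lower bound.

For the upper bound, use Theorem 5.2 with $L=\infty$, $d=N$ and $H\le N$. By (3), $\Phi(\Lambda)^2=N^{k+o(1)}$. Hence

$$R_T=\tilde O\big(N^{(k+10)/3+o(1)}T^{2/3}+N^4\sqrt T\big),$$

which is at most $T/8$ for all $T\ge N^{k+10+o(1)}$.

(b) Here $\Phi(2)=\infty$. Theorem 5.1 with $\lambda=2$, $\ell=\lfloor(N-1)/24\rfloor$ and $T=2^{\ell-2}$ gives the lower bound.

For the upper bound, note that (10) does not use $\Phi$. Every vertex of $\{0,1\}^N$ forms a set in $\mathcal P$. On $\mathcal E$, each pair $(j,a)$ is therefore overestimated by more than $\varepsilon$ on at most $2^N(2\beta/\varepsilon^2+\tau+1)$ days. Integrating over $\varepsilon\ge T^{-1/2}$ gives $R_T=2^{O(N)}\tilde O(\sqrt T)$. □

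Condition (1) alone does not permit a better dependence on the horizon. The proof is the usual construction for bandits with covariates [20].

**Theorem 5.7.** *There is a shape family with $\Phi(\lambda)\le2\lambda$ such that, for every $T\ge2$, every algorithm has $R_T\ge T^{2/3}/256$ on some campaign with $N=O(\log T)$, $K=M=1$, $B=2$ and known weights.*

*Proof.* Take the nondecreasing curves whose difference quotients are all within a factor 2 of each other. Choose $J=2^s$ with $T^{1/3}\le J<2T^{1/3}$, and put $\varepsilon=1/(16J)$.

Let $s$ sources emit independent fair bits, and give them weights $2^{-1},\dots,2^{-s}$ in a sink that earns all the revenue. From day 2 on, the index of the sink is uniform on $\{i/J:0\le i<J\}$. The sink has independent noise and two bids. The first has curve $g_0(u)=1/4+3u/8$. The second linearly interpolates the values $g_0(i/J)+\sigma_i\varepsilon$ for $0\le i\le J$, where the $\sigma_i$ are independent uniform signs. All slopes lie in $[1/4,1/2]$ and all values in $[3/16,11/16]$.

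Each index value occurs at most $2T/J$ times in expectation. The laws of the interaction before and after flipping $\sigma_i$ thus have divergence at most $(2T/J)\cdot7(2\varepsilon)^2\le1/2$, and total variation distance at most $1/2$.

The bits that determine the index on a day $t\ge2$ are independent of the rest of the history. So, averaged over the signs, the algorithm picks the worse bid on that day with probability at least $1/4$. Its average regret is at least $\varepsilon(T-1)/4\ge T^{2/3}/256$. □

## 6 FURTHER SETTINGS

### 6.1 Negative Interdependence

Nuara et al. [16] note that negative interdependence cannot be ruled out in practice. To allow it, let the index of $C_j$ be

$$\langle\theta_j^+,z\rangle+\langle\theta_j^-,\mathbf 1-z\rangle,\qquad\theta_j^\pm\ge0,\quad\|\theta_j^+\|_1+\|\theta_j^-\|_1\le1.$$

Both kinds of weights create edges. Let $\bar{\mathcal S}$ be the family of mirrored curves $\bar g(u)=1-g(1-u)$ with $g\in\mathcal S$.

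**Theorem 6.1.** *With signed influence, Theorems 5.2 and 5.6 hold with the modulus, the order and condition (1) taken for $\mathcal S\cup\bar{\mathcal S}$.*

*Proof.* Parts (i) and (ii) of Lemma 5.5 do not use the signs. So (10) holds with absolute errors in place of positive parts. Lemma 5.4 allows any affine index, so it counts the overestimates as before. Applied to $1-\mu_t$ and $1-f_t=\bar g_t\circ(1-A_t)$, it also counts the underestimates. The count by vertices in Theorem 5.6(b) covers both signs as well. This proves the upper bounds.

For the lower bounds, it remains to treat the case in which the hard curve of Theorem 5.1 is $\bar g$, with $g\in\mathcal S$. Give the old sink the curve $g$, no revenue, and weights $\theta^-=1/Y$ on $U$. If a fraction $u$ of $U$ is funded, its mean is $g(1-u)=1-\bar g(u)$.

Add a new sink that earns all the revenue. Give it weight $\theta^-=1$ on the old sink, and a curve of $\mathcal S$ that rises from 0 to 1. It outputs the complement of the old sink one day later. This reproduces the instance of Theorem 5.1 with one more node and one more day of delay, so $R_T\ge3(T-2)/16$. The proof of Theorem 5.6 now applies. □

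For example, the capped response $\min\{2u,1\}$ mirrors to a threshold curve. Concave curves therefore have polynomial learning time under positive influence, and exponential learning time under signed influence.

### 6.2 Stationary Allocations with Unknown Noise

In the optimization problem of [16], the index is computed from *expected* impressions:

$$n_{j,t}=g_{j,a_{j,t}}\Big(\sum_{i,h}\theta_{j,ih}\,n_{i,t-h}\Big).$$

These are not observed. We assume only that the reports lie in $[0,1]$ and have conditional means $n_{j,t}$. The weights are nonnegative again.

After an allocation $a$ has been held for $K\Gamma$ days, the expected impressions reach a steady state $n(a)$. It satisfies $n_j(a)=f_{j,a_j}(n(a))$, where $f_{j,a}$ now acts on $[0,1]^N$ and the weights are summed over the lags. The goal is to maximize $\langle v,n(a)\rangle$.

**Theorem 6.2.** *Let $\Phi(2)<\infty$, let the curves be $L$-Lipschitz for a known $1\le L<\infty$, and put $H_L=\sum_{l=0}^\Gamma L^l$. For $\varepsilon,\delta\in(0,1)$, an $\varepsilon$-optimal stationary allocation can be found with probability at least $1-\delta$ in*

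$$\tilde O\left(\frac{B\,N^{5/2}H_L}{\varepsilon}\Big(K\Gamma+\frac{L^2H_L^2\,\Phi(\sqrt N)^2}{\varepsilon^2}\Big)\right)$$

*days. Here $\tilde O$ hides a constant and a power of $\log(2NBLH_L/(\varepsilon\delta))$, both depending on $\mathcal S$.*

*Proof.* Put $\varepsilon'=\varepsilon/(2H_L)$ and use (5) with $d=N$. The parameter $M$ is now a rounding precision. Let it be the least integer with $M>8L\,\Phi(\Lambda)/\varepsilon'$. Although $\Lambda$ depends on $M$, submultiplicativity gives $\Phi(\Lambda)\le\Phi(\sqrt N)\,\mathrm{polylog}(2NM)$. So $M$ exists, and $M=\tilde O(LH_L\Phi(\sqrt N)/\varepsilon)$.

We run at most $n_0=1+\lceil10NB\,\Phi(2)D\Lambda/\varepsilon'\rceil$ rounds. In round $t$, hold an allocation $a^t$ for $K\Gamma+\lceil2M^2\ln(2Nn_0/\delta)\rceil$ days. Average the steady-state reports and round them to a point $z_t\in\mathcal Z$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$ we have $\|z_t-n(a^t)\|_\infty\le1/M$ in every round. Assume this event.

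Call a candidate *consistent* if

$$|\hat f_{j,a^s_j}(z_s)-z_{s,j}|\le2L/M$$

for all $j$ and all earlier rounds $s$. The true model is consistent. In round $t$, choose a consistent candidate and an allocation $a^t$ whose predicted steady-state revenue is within $\varepsilon/4$ of the supremum. After measuring $z_t$, stop and return $a^t$ if

$$\hat f_{j,a^t_j}(z_t)\le z_{t,j}+\varepsilon'\quad\text{for all }j. \tag{11}$$

Suppose that (11) holds, and let $\hat n$ be the predicted steady state. Along the graph of the candidate, monotonicity and the Lipschitz bound give

$$(\hat n_j-z_{t,j})_+\le\varepsilon'+L\max_{i\to j}(\hat n_i-z_{t,i})_+.$$

Hence $\hat n_j\le n_j(a^t)+1/M+\varepsilon/2$ for all $j$. Since $1/M\le\varepsilon/4$, the allocation $a^t$ is $\varepsilon$-optimal.

If (11) fails, charge the round to a pair $(j,a^t_j)$ that violates it. Apply Lemma 5.4 to the rounds charged to one pair, with accuracy $\varepsilon'$ and $\mu_s=z_{s,j}$. Consistency and $2L/M<\varepsilon'/(4\Phi(\Lambda))$ give hypothesis (b) with $m=0$. Each pair is thus charged at most $10\Phi(2)D\Lambda/\varepsilon'$ times, so the procedure stops within $n_0$ rounds. Multiplying $n_0$ by the length of a round gives the bound. □

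The instances of Theorem 5.1 also belong to this model, because their sources are deterministic. On one of them, an algorithm that stops before day $T$ loses at least $3/8$ with probability at least $1/2$. To see this, treat its output as the allocation of day $T$.

For the family of curves $\psi(x^k)$, the hard curve can be taken to be $1/4+u^k/2$. So for fixed $L\ge k$, $\Gamma\ge1$, $K$, $B\ge2$, $\varepsilon<3/8$ and $\delta<1/2$, the stationary problem for this family takes between $N^{k-o(1)}$ and $N^{k+5/2+o(1)}$ days.

## 7 CONCLUSIONS AND FUTURE WORKS

For shape families of monotone curves in the model of Section 2, an unknown interdependence graph can be exploited after polynomially many days exactly when increasing returns are bounded. Dense graphs, deep funnels, and separate weights for all pairs and delays cost only polynomial factors. The degree of the polynomial is set, up to an additive constant, by how flat a curve can be before it rises.

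Three questions remain open. The first is the exact additive constant in Theorem 5.6. The second is the criterion for curves that are not monotone. The third is whether the same guarantees can be reached efficiently, given an optimizer for known models such as the dynamic program of [16]. Oracle-based methods for combinatorial bandits [4] and contextual bandits [1] are natural starting points.
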